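# Products of random matrices conditioned to stay above an irregular barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a product of i.i.d. invertible matrices of size $d\ge2$ whose law has an exponential moment, is strongly irreducible and contracting, and has zero Lyapunov exponent. We study the event that its log-norm stays above a deterministic barrier. We assume only that the barrier lies below a concave sequence with cube-summable slopes. The probability of this event, divided by the same probability for a Gaussian walk, converges to a finite limit, which is positive for high starting points. When the limit is positive, we couple the two conditioned walks. The error is logarithmic for barriers below $C\sqrt k$. The results hold for centred, non-degenerate Markov walks with an analytic spectral gap, and in this class the summability condition is sharp.

This article extends the conditioned limit theorems for products of random matrices from the constant barrier to barriers with no regularity. The constant barrier was treated by Grama, Le Page and Peigné [11]. Grama, Lauvergnat and Le Page [9] then built a Banach space which brings that model under their general theory [8].

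Assume conditions P1–P4 of [11], recalled below. Let $G_k=g_k\cdots g_1$, let $v$ be a unit vector, let $\sigma^2$ be the asymptotic variance of $\log\|G_kv\|$, and let $W$ be a standard Gaussian random walk. Take any sequence $a_k\le\gamma_1+\dots+\gamma_k$, where $\gamma_k\ge k^{-1/2}$ is non-increasing and $\sum\gamma_k^3<\infty$. We prove that
$$
\frac{\mathbb P(y+\log\|G_kv\|>a_k,\ 1\le k\le n)}{\mathbb P(\sigma W_k>a_k,\ 1\le k\le n)}\longrightarrow V<\infty ,
$$
with $V>0$ for large $y$ (Theorem 6.1). If $V>0$, the two conditioned walks can be coupled so that their distance at each time $k$ is at most $C(\gamma_1^2+\dots+\gamma_k^2)$ plus one tight random variable (Theorem 6.2). For the constant barrier, this couples the conditioned walk with the Brownian meander and the Bessel process with logarithmic error. The results extend to the operator norm, the spectral radius and the coefficients of $G_k$, with a non-vanishing condition for the positivity of $V$ in the last case.

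For matrices, local theorems with a constant barrier are proved in [12]. Moving barriers have been studied mainly for independent increments. See [18] for Brownian motion, [5] for barriers of size $o(\sqrt k)$, [13] for square-root barriers, and [15] for the exponent above a frozen random wall. We know of no ratio theorem for general barriers even in that setting. Our condition allows every barrier below $Ck^\alpha$ with $\alpha<2/3$, so the probabilities may be stretched-exponentially small.

The method of [6, 8] waits until the walk is far from the boundary and then replaces it by Brownian motion. We keep this idea, but there are two obstacles. First, an irregular barrier has no explicit harmonic function, and the distance to it says little about survival. We use instead the drift of the conditioned Gaussian walk.

Second, reaching the exponent $2/3$ requires a Gaussian approximation with error $CT$ outside an event of probability $e^{-T}$, for all $T\ge\log n$ and from every state. For independent sums this is due to Komlós, Major and Tusnády [14], and its use in the Cramér zone goes back at least to Sakhanenko [17]. For dependent sums see [2, 3, 4, 7, 10, 16, 19]. We did not find the form needed here, so we prove it in Section 3 as a tool.

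## 1. Notation

Let $(g_n)$ be i.i.d. with law $\boldsymbol\mu$ on $\mathrm{GL}_d(\mathbb R)$, $d\ge2$, and put $N(g)=\max(\|g\|,\|g^{-1}\|)$. The conditions of [11] are the following.

**P1.** $\mathbb E\,N(g_1)^{\delta_0}<\infty$ for some $\delta_0>0$.

**P2.** The semigroup generated by the support of $\boldsymbol\mu$ is strongly irreducible.

**P3.** This semigroup contains a contracting sequence.

**P4.** The top Lyapunov exponent is $0$.

Let $\rho(g,\bar v)=\log(\|gv\|/\|v\|)$. From $x=(g,\bar v)$, define the Markov chain $X_n=(g_n,G_{n-1}g\cdot\bar v)$. If $x=(\mathrm{Id},\bar v)$ and $\|v\|=1$, then $\rho(X_1)+\dots+\rho(X_n)=\log\|G_nv\|$.

A *barrier* is a sequence $(a_k)_{k\ge1}$ in $[-\infty,\infty)$. We make one assumption on it.

**B.** There is a non-increasing sequence $\gamma_k\ge k^{-1/2}$ with $\sum_k\gamma_k^3<\infty$ such that $a_k\le\phi_k:=\gamma_1+\dots+\gamma_k$ for all $k$.

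Put
$$
\mathcal E_k=\gamma_1^2+\dots+\gamma_k^2,\qquad \epsilon(k)=\mathcal E_k^{3/2}/\sqrt k .
$$
If $a_k\le C\sqrt k$, one can take $\mathcal E_k=O(\log k)$. In general $\mathcal E_k/k$ is non-increasing, and
$$
\mathcal E_k\ge\max(1,\log k),\qquad k\gamma_k^2\le\mathcal E_k,\qquad \sqrt k\le\phi_k\le\sqrt{k\mathcal E_k}. \tag{1.1}
$$
Hardy's inequality gives $\sum_k(\mathcal E_k/k)^{3/2}\le3^{3/2}\sum_k\gamma_k^3$. Hence, whenever $t_{j+1}\ge2t_j$,
$$
\sum_{j\ge0}\epsilon(t_j)\le2\sum_{k>t_0/2}(\mathcal E_k/k)^{3/2}\xrightarrow[t_0\to\infty]{}0 . \tag{1.2}
$$

The letters $c,C$ denote positive constants which may change from line to line. Probability spaces are enlarged whenever extra randomness is needed.

## 2. The Banach space

Let $(X_n)$ be a Markov chain on a standard Borel space $\mathbb X$, with kernel $\mathbf P$ and filtration $(\mathscr F_n)$. Let $f:\mathbb X\to\mathbb R$ be measurable and $S_n=f(X_1)+\dots+f(X_n)$. Let $\mathscr B$ be a Banach space of complex measurable functions on $\mathbb X$.

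**H1.** $\mathscr B$ contains the constant function $e=1$ and a function $\tilde N\ge1$ such that $|h(x)|\le\tilde N(x)\|h\|$ for all $h\in\mathscr B$ and $x\in\mathbb X$.

**H2.** For complex $z$ near $0$, the function $\mathrm e^{zf}\tilde N$ is integrable for each $\mathbf P(x,\cdot)$, and $\mathbf P_zh=\mathbf P(\mathrm e^{zf}h)$ is a holomorphic family of bounded operators on $\mathscr B$.

**H3.** $\mathbf P=\Pi+Q$, where $\Pi$ is a bounded projection onto the constants, $\Pi Q=Q\Pi=0$, and $\|Q^n\|\le C\mathrm e^{-cn}$.

By analytic perturbation theory, for small $z$,
$$
\mathbf P_z^n=\mathrm e^{n\Lambda(z)}(\Pi_z+Q_z^n),\qquad\|\Pi_z-\Pi\|\le C|z|,\qquad\|Q_z^n\|\le C\mathrm e^{-cn}.
$$
The numbers $\Lambda'(0)$ and $\Lambda''(0)$ are the asymptotic mean and variance of $S_n$.

**H4.** $\Lambda'(0)=0$ and $\sigma^2:=\Lambda''(0)>0$.

The process compared with the barrier may be a perturbation $Y$ of $S$. For a given starting point $x$ we require the following, which holds trivially for $Y=S$.

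**H5.** $Y_k\in[-\infty,\infty)$ is $\mathscr F_k$-measurable and, uniformly in $k$,
$$
\mathbb P_x(Y_k-S_k>s)\le C\mathrm e^{-cs}\ \ (s\ge0),\qquad \mathbb P_x(Y_k-S_k<-s)\le C\mathrm e^{-cs}\ \ (0\le s\le k).
$$

**Proposition 2.1 (Products of matrices).** *Assume P1–P4.*

1. *The chain of Section 1 and $f=\rho$ satisfy H1–H4 on the Banach space of [9].*
2. *Let $v,v'$ be unit vectors and $x=(\mathrm{Id},\bar v)$. Then H5 holds when $\mathrm e^{Y_k}$ is $\|G_kv\|$, $\|G_k\|$, the spectral radius of $G_k$, or $|\langle v',G_kv\rangle|$.*

*Proof. Point 1.* Decrease $\delta_0$ as in [9] and put $\varepsilon=\delta_0/8$. The norm of [9] is
$$
\sup\frac{|h(g,\bar u)|}{N(g)^{3\varepsilon}}+\sup\frac{|h(g,\bar u)-h(g,\bar v)|}{d(\bar u,\bar v)^\varepsilon N(g)^{5\varepsilon}}+\sup\frac{|h(g,\bar u)-h(g',\bar u)|}{\|g-g'\|^\varepsilon N(g)^{7\varepsilon}N(g')^{7\varepsilon}},
$$
where $d(\cdot,\cdot)$ is the angular distance. That paper proves H1 with $\tilde N=(\|g\|+\|g^{-1}\|)^{3\varepsilon}$, as well as H3, centring and non-degeneracy. It remains to check H2.

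We have $\mathbf P(\rho^kh)(g,\bar u)=F(g\cdot\bar u)$, where $F(\bar v)=\int(\rho^kh)(g_1,\bar v)\,\boldsymbol\mu(dg_1)$. Moreover $|\rho(g,\cdot)|\le\log N(g)$, and $\rho(g,\cdot)$ is $\sqrt2N(g)^2$-Lipschitz. So the $\varepsilon$-Hölder norm of $F$ is at most
$$
C(k+1)\|h\|\int(1+\log N)^kN^{5\varepsilon}\,d\boldsymbol\mu\le C^{k+1}k!\,\|h\| .
$$
Next, $d(g\cdot\bar u,g\cdot\bar v)\le CN(g)^2d(\bar u,\bar v)$ and $d(g\cdot\bar u,g'\cdot\bar u)\le2N(g)\|g-g'\|$. Hence $\|\mathbf P(\rho^kh)\|\le C^{k+1}k!\|h\|$, and the series $\sum_k z^k\mathbf P(\rho^k\,\cdot)/k!$ converges in norm near $0$. The integrability condition follows from P1.

*Point 2.* By [1, Lemmas 14.11 and 14.13], for $0\le s\le k$ each of the events
$$
|\langle v',G_kv\rangle|<\mathrm e^{-s}\|G_kv\|,\qquad \text{spectral radius of }G_k<\mathrm e^{-s}\|G_k\|
$$
has probability at most $C\mathrm e^{-cs}$. This gives the lower tails.

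Apply the first bound to the transposed matrices and the vectors of an orthonormal basis. It gives $\mathbb P(\|G_k\|>\sqrt d\,\mathrm e^s\|G_kv\|)\le C\mathrm e^{-cs}$ for $s\le k$. Since $\log(\|G_k\|/\|G_kv\|)\le2\sum_{i\le k}\log N(g_i)$, condition P1 extends this to all $s$, with a smaller $c$. The upper tails follow, because $\mathrm e^{Y_k}\le\|G_k\|$ in each case. ∎

In all proofs below we divide by $\sigma$ and assume $\sigma=1$. Put $\Psi(z)=\Lambda(z)-z^2/2$. Fix $\delta>0$ such that the spectral decomposition holds and $|\Psi(z)|\le|z|^2/4$ on a neighbourhood of $\{|z|\le2\delta\}$. For $0=t_0<\dots<t_r$, $\ell_k=t_k-t_{k-1}$ and $|s_k|\le2\delta$,
$$
\mathbb E_x\,\mathrm e^{\sum_ks_k(S_{t_k}-S_{t_{k-1}})}=w\,\mathrm e^{\sum_k\ell_k\Lambda(s_k)},\qquad w=\Big(\prod_{k=1}^r(\Pi_{s_k}+Q_{s_k}^{\ell_k})\,e\Big)(x), \tag{2.1}
$$
and $|w|\le C^r\tilde N(x)$.

By H1 and H3, there is $k_0$ with $\mathbf P^{k_0}\tilde N\le C_0+\tilde N/4$. So $\mathbf P^{k_0}\tilde N\le\tilde N/2$ wherever $\tilde N>N_0:=4C_0$. Iterating, we get
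$$
\mathbb E_x\tilde N(X_k)\le C\tilde N(x),\qquad\mathbb P_x\big(\tilde N(X_i)>N_0\text{ for all }i\in[k,k+l]\big)\le C\tilde N(x)\mathrm e^{-cl}. \tag{2.2}
$$

## 3. Proof of the strong approximation

**Proposition 3.1 (Strong approximation).** *Assume H1–H4 with $\sigma=1$. For each integer $T\ge1$ and each $x$, the chain can be coupled with $W$, measurably in $x$, so that*
$$
\mathbb P_x\Big(\max_{k\le \mathrm e^T}|S_k-W_k|>CT\Big)\le C\tilde N(x)\mathrm e^{-T}.
$$
*The constant $C$ depends on neither $x$ nor $T$.*

We apply the dyadic scheme of [14] to noisy observations of the walk. As in [7], the noise removes high frequencies. The observations are revealed in an order that never leaves more than $T+1$ of them in the future.

Let $m=KT$, where $K$ is a large even integer, and let $T$ be large. Only constants written $C_K$ depend on $K$. Until the last step, assume $\tilde N(x)\le N_0$.

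If $r\le2T$ and all $\ell_k\ge m/6$, then
$$
\mathbb P_x\Big(\sum_k(S_{t_k}-S_{t_{k-1}})^2/\ell_k>CT\Big)\le \mathrm e^{-11T}. \tag{3.1}
$$
To see this, use Markov's inequality and (2.1) with $s_k=u_k\sqrt{T/\ell_k}$, where $u$ runs over a $\frac12$-net of the unit sphere with at most $5^r$ points.

Call $(t_k)$ *admissible* if
$$
r\le2T,\qquad t_1\ge m/2,\qquad t_k\ge\tfrac32t_{k-1},\qquad t_r\le2^Tm .
$$
Then $\ell_k\ge t_k/3\ge\frac m6(\frac32)^{k-1}$ and $\ell_{k+1}\ge\ell_k/2$. Call an index $k$ *regular* if $k=1$ or $\ell_{k-1}\ge\ell_k/2$.

Let $\xi_0=0$, and let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,m)$ variables, independent of the chain. For an admissible sequence, let $p$ be the density of the vector $\eta$ with coordinates
$$
\eta_k=(S_{t_k}+\xi_k-S_{t_{k-1}}-\xi_{k-1})/\sqrt{\ell_k},\qquad1\le k\le r .
$$
By (3.1) and Gaussian tails, $\mathbb P_x(|\eta|>A\sqrt T/2)\le \mathrm e^{-10T}$ for some $A$ independent of $K$. Let $\mathcal A=\{y\in\mathbb R^r:|y|\le A\sqrt T\}$.

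**Lemma 3.2 (Density).** *For large $K$ there is a smooth real function $\bar p$, positive on $\mathcal A$, with the following properties.*

1. $\int_{\mathcal A}|p-\bar p|\le \mathrm e^{-10T}$.
2. *For regular $k$ and $y\in\mathcal A$,*
$$
|\partial_k\log\bar p(y)+y_k|\le C\,\frac{1+y_k^2}{\sqrt{\ell_k}}+C_K\frac{T^{3/2}}{\ell_k}.
$$

*Proof.* For $\zeta\in\mathbb C^r$ put $s_k=\zeta_k/\sqrt{\ell_k}$ and $s_{r+1}=0$. By (2.1), $\mathbb E_x\mathrm e^{\zeta\cdot\eta}=w(\zeta)\mathrm e^{L(\zeta)}$, where
$$
L(\zeta)=\tfrac12\zeta\cdot\Gamma\zeta+\sum_k\ell_k\Psi(s_k),\qquad\zeta\cdot\Gamma\zeta=\sum_k\zeta_k^2+m\sum_k(s_k-s_{k+1})^2 .
$$
Here $I\le\Gamma\le CI$. Put $B=K^{1/4}$. If $|\zeta|\le3B\sqrt T$, then $\sum|s_k|\le C/B$ and
$$
|w-1|\le C/B,\qquad|\partial_kw|\le C/\sqrt{\ell_k}. \tag{3.2}
$$
Indeed, in an equivalent norm for which $\|\Pi\|=1$, one has $\|\prod(\Pi+E_k)-\Pi\|\le\prod(1+\|E_k\|)-1$. This gives the first bound. It also shows that $w$ stays bounded when a single $s_k$ moves by $\delta$, so Cauchy's formula gives the second.

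Let $\mathcal D=\{\theta\in\mathbb R^r:|\theta|\le B\sqrt T\}$ and define
$$
\bar p(y)=(2\pi)^{-r}\int_{\mathcal D}w(i\theta)\,\mathrm e^{L(i\theta)-i\theta\cdot y}\,d\theta .
$$

*Point 1.* Here $s_k=\theta_k/\sqrt{\ell_k}$. Let $0\le\chi\le1$ be smooth and even, equal to $1$ on $[-\delta/2,\delta/2]$ and to $0$ outside $[-\delta,\delta]$. Replace the density of each $\xi_k$ by the function with Fourier transform $\chi(s)\mathrm e^{-ms^2/2}$. Since $\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)$, this changes it by at most $C\mathrm e^{-cm}$ in $L^1$. Thus $p$ becomes a function $p'$ with
$$
\|p-p'\|_1\le Cr\mathrm e^{-cm},\qquad\hat p'(\theta)=\hat p(\theta)\prod_k\chi(s_k-s_{k+1}).
$$
The two transforms agree on $\mathcal D$, so $|p'-\bar p|\le\int_{\mathcal D^c}|\hat p'|$.

Where all $|s_k|\le\delta$, we have $|\hat p|\le C^r\mathrm e^{-|\theta|^2/4}$. This region contributes at most $C^T\mathrm e^{-B^2T/8}$.

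Elsewhere, let $k$ be the largest index with $|s_k|>\delta$. On the support of $\hat p'$ we have $|s_k|\le2\delta$. The Markov property at $t_{k-1}$, with (2.1) and (2.2), gives
$$
|\hat p(\theta)|\le C^r\exp\Big(-\frac14\sum_{j\ge k}\theta_j^2-\frac m2\sum_{j<k}(s_j-s_{j+1})^2\Big).
$$
Integrating successively in $\theta_1,\dots,\theta_{k-1}$ produces the factor $\prod_{j<k}\sqrt{2\pi\ell_j/m}\le \mathrm e^{2\pi\ell_k/m}$. As $\theta_k^2>\delta^2\ell_k$, this region contributes at most
$$
C^T\exp(2\pi\ell_k/m-\delta^2\ell_k/8)\le C^T\mathrm e^{-cKT}.
$$
The volume of $\mathcal A$ is at most $C^T$, so Point 1 holds for large $K$.

*Point 2.* Fix $y\in\mathcal A$, and put $\Phi(\zeta)=L(\zeta)-\zeta\cdot y$ and $F=w\mathrm e^\Phi$. On the real ball of radius $5A\sqrt T$ we have $L(\zeta)\ge|\zeta|^2/4$. So $\Phi$ attains its minimum on that ball at an interior point $z$, with $\nabla\Phi(z)=0$ and $\Phi(z)\ge-A^2T$. In particular,
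$$
J:=\mathrm e^{\Phi(z)}\int_{\mathbb R^r}\mathrm e^{-\theta\cdot\Gamma\theta/2}\,d\theta\ge C^{-T}.
$$

For $\theta\in\partial\mathcal D$ and $0\le u\le1$ we have $|F(uz+i\theta)|\le C^T\mathrm e^{-B^2T/4}$. The area of $\partial\mathcal D$ is at most $C^T\mathrm e^{B^2T/8}$. By the divergence theorem we may therefore shift the contour by $z$, and integrate by parts, with errors $O(\mathrm e^{-2T}J)$. Writing $\int$ for integration over $\zeta=z+i\theta$, $\theta\in\mathcal D$, we have, up to such errors,
$$
(2\pi)^r\bar p=\int F,\qquad(2\pi)^r\partial_k\bar p=-\int\zeta_kF,\qquad\int\partial_kF=0 . \tag{3.3}
$$

Taylor's formula gives
$$
\big|\Phi(z+i\theta)-\Phi(z)+\tfrac12\theta\cdot\Gamma\theta\big|\le\sum_j\alpha_j\theta_j^2,\qquad\alpha_j=CB\sqrt{T/\ell_j},
$$
and $\alpha:=\sum\alpha_j\le C/B$. Under the Gaussian law with covariance $\Gamma^{-1}\le I$, Jensen's inequality yields $\mathbb E\exp(\frac1{4\alpha}\sum\alpha_j\theta_j^2)\le\sqrt2$. The same law gives mass at most $2/B^2$ to $\mathcal D^c$. With (3.2), we obtain
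$$
\int F=J(1+O(1/B)),\qquad\int(1+\theta_k^2)|\mathrm e^\Phi|\le CJ . \tag{3.4}
$$
Thus $(2\pi)^r\bar p(y)\ge J/2$. Expanding $\partial_kF$ in (3.3) gives
$$
(2\pi)^r(\partial_k\bar p+y_k\bar p)=\int\Big[\partial_kw+w\,((\Gamma-I)\zeta)_k+w\sqrt{\ell_k}\,\Psi'\big(\zeta_k/\sqrt{\ell_k}\big)\Big]\mathrm e^\Phi+O(\mathrm e^{-T}J).
$$
For regular $k$, the bracket is bounded by $C(1+z_k^2+\theta_k^2)/\sqrt{\ell_k}+CmB\sqrt T/\ell_k$. The equation $\partial_k\Phi(z)=0$ similarly gives $|z_k|\le2|y_k|+Cm\sqrt T/\ell_k$. Point 2 follows from (3.4) and $m/6\le\ell_k\le2^Tm$. ∎

Now suppose that $k$ is regular and $\ell_k=\ell_{k+1}=\ell$. Put
$$
U=(\eta_k-\eta_{k+1})/\sqrt2,\qquad\bar U=(\eta_k+\eta_{k+1})/\sqrt2 ,
$$
and let $\eta^*$ consist of $\bar U$ and the $\eta_j$ with $j\ne k,k+1$.

**Lemma 3.3 (One midpoint).** *One can construct a pair $(Z,R)$, independent of $\eta^*$ and with a universal law, such that $Z\sim\mathcal N(0,1)$, $R\ge0$, $\mathbb E\mathrm e^{R/4}\le\sqrt2$, and, with probability at least $1-C\mathrm e^{-5T}$,*
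$$
\sqrt\ell\,|U-Z|\le C(1+\bar U^2+R)+C_KT^{3/2}/\sqrt\ell .
$$

*Proof.* We use the classical coupling of two Langevin diffusions by a common noise. Let $0\le\psi\le1$ be smooth, supported in $\mathcal A$, equal to $1$ on $\frac12\mathcal A$, with $|\nabla\psi|\le1$. Let $\tilde p$ be the probability density proportional to $\psi\bar p+\mathrm e^{-10T}\varphi$, where $\varphi$ is the standard Gaussian density. Then $\|p-\tilde p\|_1\le C\mathrm e^{-10T}$.

The function $b=\partial_U\log\tilde p+U$ is smooth and compactly supported. By Lemma 3.2,
$$
|b|\le C\ell^{-1/2}\big(1+\bar U^2+\min(U^2,A^2T)\big)+C_KT^{3/2}/\ell+b',
$$
where $b'=C\bar p|\nabla\psi|/\tilde p$ satisfies $\int b'\tilde p\le C\mathrm e^{-10T}$.

Given $\eta^*$, let $(U_s,Z_s)_{s\in\mathbb R}$ be the stationary solution of
$$
dU_s=(b(U_s,\eta^*)-U_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad dZ_s=-Z_s\,ds+\sqrt2\,d\mathsf B_s ,
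$$
where $\mathsf B$ is a Brownian motion. Then $U_0$ has law $\tilde p(\cdot\mid\eta^*)$, and the process $(Z_s)$ is independent of $\eta^*$. Set $Z=Z_0$ and $R=\frac12\int_{-\infty}^0\mathrm e^{s/2}Z_s^2\,ds$. Jensen's inequality gives the moment bound on $R$.

The difference $\Delta_s=U_s-Z_s$ solves $\Delta'=b-\Delta$, and $\min(U_s^2,A^2T)\le2Z_s^2+2A\sqrt T|\Delta_s|$. Since $T/\ell\le6/K$, for large $K$ we have almost everywhere
$$
|\Delta|'\le-\tfrac12|\Delta|+C\ell^{-1/2}(1+\bar U^2+Z_s^2)+C_KT^{3/2}/\ell+b' .
$$
Multiply by $\mathrm e^{s/2}$ and integrate over $(-\infty,0]$. By Markov's inequality and the bound on $\|p-\tilde p\|_1$, the term $b'$ contributes at most $\mathrm e^{-5T}\le m/\ell$ outside an event of probability $C\mathrm e^{-5T}$. Finally, couple $U$ and $U_0$ maximally given $\eta^*$. They differ with probability at most $\|p-\tilde p\|_1$. ∎

All densities and conditional laws in this construction depend measurably on $x$.

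*Proof of Proposition 3.1.* Put $O_i=S_{im}+\xi_i$ for $0\le i\le2^T$. Let $\pi(i)$ be the largest power of two dividing $i$.

*The order.* At stage $0$, reveal $O_j$ for $j=2^T,2^{T-1},\dots,1$ in turn. At stage $s\ge1$, reveal $O_j$ for $j=s+2\pi(s)$, provided $j<2^T$. Every index is revealed exactly once.

Consider an index $j<2^T$, revealed at stage $s$, and put $h=\pi(j)$. Let $i_1<\dots<i_r$ be the indices greater than $s$ revealed so far, including $j$. If $s=0$, they are $j,2j,\dots,2^T$. If $s\ge1$, they are the $i\in(s,2^T]$ with $i-s\le2\pi(i)$. In both cases:

- Each value of $\pi$ occurs at most once, so $r\le T+1$.
- We have $i_{k+1}-i_k\ge\min(\pi(i_k),\pi(i_{k+1}))\ge(i_k-s)/2$.
- The points $j-h,j,j+h$ are consecutive in the list $s,i_1,\dots,i_r$. Indeed, for $s\ge1$, any other $i$ between $j-h$ and $j+h$ has $2\pi(i)\le h<i-s$.
- If $s\ge1$, the listed indices strictly between $s$ and $j-h=s+h$ are those of the form $s+2^l$ with $2^l\le h/2$.

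Let $\kappa_s$ be the first time in $[sm,sm+m/2]$ at which $\tilde N(X)\le N_0$. If there is none, put $\kappa_s=sm+m/2$ and say that the stage fails. By (2.2), some stage fails with probability at most $\mathrm e^{-T}$.

The times $t_k=i_km-\kappa_s$ are admissible. The two intervals adjacent to $jm$ have length $\ell=hm$, and the first of them has a regular index. By the strong Markov property at $\kappa_s$, Lemma 3.3 provides a pair $(Z_j,R_j)$, which we realize with fresh auxiliary randomness. At a failed stage we draw this pair independently.

*Independence.* Let $\mathscr G_j$ be generated by $\mathscr F_{\kappa_s}$, the $\xi_i$ with $i\le s$, and all earlier observations and auxiliary variables. The earlier observations with index greater than $s$ amount to the vector $\eta^*$. So $(Z_j,R_j)$ is independent of $\mathscr G_j$. It is $\mathscr G_{j'}$-measurable for every later $j'$. Hence the pairs $(Z_j,R_j)$ are i.i.d.

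Draw $W_{2^Tm}$ independently, and define recursively
$$
W_{jm}=\tfrac12\big(W_{(j-h)m}+W_{(j+h)m}\big)+\sqrt{hm/2}\,Z_j .
$$
Filling the gaps with independent Gaussian bridges gives a standard Gaussian walk.

*The error.* The observations $O_j$ satisfy the same recursion with $U_j$ in place of $Z_j$. So, outside an event of probability $C\mathrm e^{-T}$, for all $i$,
$$
|O_i-W_{im}|\le i2^{-T}|O_{2^T}-W_{2^Tm}|+\sum_{j:\,|i-j|<\pi(j)}\Big(C(1+\bar U_j^2+R_j)+\frac{C_KT}{\sqrt{\pi(j)}}\Big),
$$
where $j<2^T$ and $\bar U_j^2=(O_{j+h}-O_{j-h})^2/(2hm)$. The sum has at most one term for each value of $\pi(j)$. The following bounds hold simultaneously outside another event of probability $C\mathrm e^{-T}$.

- We have $\max_i|\xi_i|\le4\sqrt{mT}$, and $\sum_jR_j\le CT$ for each $i$.
- We have $\sum_j\bar U_j^2\le CT$ for each $i$. To see this, apply (3.1) to the successive differences of the nested dyadic intervals containing $im$. The normalized increments of $S$ on the nested intervals are bounded by a convolution of those on the differences with $2^{-l/2}$. Young's inequality bounds their squared sum by $CT$. The noise adds at most $C\max\xi_i^2/m$.
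- We have $|O_{2^T}-W_{2^Tm}|\le C\sqrt{2^TmT}$.
- Both $S$ and $W$ oscillate by at most $C_KT$ on each $[im,(i+1)m]$. For $S$, use (2.1) with parameter $\pm\delta$.

Therefore $\max_{k\le2^{T/2}}|S_k-W_k|\le C_KT$.

For a general $x$, use independent Gaussian steps until the chain enters $\{\tilde N\le N_0\}$. By (2.1) and (2.2), this takes at most $m$ steps and costs $C_KT$, outside an event of probability $C\tilde N(x)\mathrm e^{-T}$. Finally, fix $K$ and replace $T$ by $3T$. Small values of $T$ are covered by enlarging $C$. ∎

## 4. Proof of the Gaussian estimates

Assume B. From now on, constants may depend on the barrier but never on the horizon $n$. For $0\le k\le n$ define
$$
h_k(z)=\mathbb P(z+W_{i-k}>a_i,\ k<i\le n),\qquad q_n=h_0(0),\qquad H_k=h_k/q_n,\qquad\beta_k=(\log h_k)' .
$$
The function $h_k$ is positive, smooth and non-decreasing. It is log-concave by Prékopa's theorem. Thus $\beta_k$ is non-negative and non-increasing.

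Let $\mathbb Q_{k,z}$ be the law of the Gaussian walk started from $z$ at time $k$ and conditioned to stay above the barrier on $(k,n]$. Its first increment has density
$$
u\longmapsto\varphi(u)\,\mathbf 1_{\{z+u>a_{k+1}\}}\,h_{k+1}(z+u)/h_k(z). \tag{4.1}
$$

We use a classical consequence of total positivity. If $F_i\ge0$, and $\psi_i\ge0$ are non-decreasing, then
$$
z\longmapsto\frac{\mathbb E\prod_i(F_i\psi_i)(z+W_i)}{\mathbb E\prod_iF_i(z+W_i)}\quad\text{is non-decreasing,} \tag{4.2}
$$
whenever the ratio is well defined. This follows by backward induction, because Gaussian translates have a monotone likelihood ratio.

**Proposition 4.1 (The conditioned Gaussian walk).**

1. *The laws $\mathbb Q_{k,z}$ and $\mathbb Q_{k,z'}$ can be coupled so that the distance between the paths never increases.*
2. *For $1\le k\le n$ and $z\ge2\phi_k$, we have $\beta_k(z)\le C\gamma_k$.*
3. *For $1\le k\le n$ and all $z$, we have $H_k(z)\le\exp(C\mathcal E_k+C\gamma_kz^+)$. Moreover, $H_k(2\phi_k)\ge\exp(-C\mathcal E_k)$.*
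4. *For fixed $k\ge1$ and $z$, the number $H_k(z)$ converges as $n\to\infty$.*

*Proof. Point 1.* By (4.1), the next position increases with $z$ in the likelihood ratio order. By log-concavity, the increment decreases with $z$ in that order. So it suffices to couple each step by quantiles.

*Point 2.* Let $l=n-k\ge1$, $\gamma=\gamma_k$ and $u=z-\phi_k$. Since $a_{k+i}\le\phi_k+i\gamma$, property (4.2) bounds $\beta_k(z)$ by the logarithmic derivative of
$$
\mathbb P(u+W_i>i\gamma,\ 1\le i\le l)=\mathrm e^{\gamma u-l\gamma^2/2}\,\mathbb E\big(\mathrm e^{-\gamma(u+W_l)};\ u+W_i>0,\ 1\le i\le l\big).
$$
A second use of (4.2) gives $\beta_k(z)\le\gamma+(\log F)'(u)$, where $F(u)=\mathbb P(u+W_i>0,\ 1\le i\le l)$. The classical estimate $F(u)\asymp\min(1,u/\sqrt l)$ for $u\ge\frac12$, together with log-concavity, yields
$$
(\log F)'(u)\le\frac2u\log\frac{F(u)}{F(u/2)}\le\frac Cu .
$$
Finally, $u\ge\phi_k\ge\sqrt k\ge1/\gamma_k$.

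*Point 3.* Point 2 gives
$$
h_k(z)\le h_k(2\phi_k)\,\mathrm e^{C\gamma_kz^+}. \tag{4.3}
$$
Hence $q_n\le\mathbb Eh_k(W_k)\le \mathrm e^{C\mathcal E_k}h_k(2\phi_k)$. Conversely, put $\Sigma=\sum_{i\le k}\gamma_i(W_i-W_{i-1})$. A Gaussian change of measure gives
$$
\frac{q_n}{h_k(2\phi_k)}\ge\mathbb P(W_i>2\phi_i,\ 1\le i\le k)=\mathbb E\big(\mathrm e^{-2\Sigma-2\mathcal E_k};\ W_i>0,\ 1\le i\le k\big).
$$
The last event has probability at least $1/(2\sqrt k)\ge\frac12\mathrm e^{-\mathcal E_k/2}$, whereas $\mathbb P(\Sigma>3\mathcal E_k)\le \mathrm e^{-9\mathcal E_k/2}$. So the right side is at least $\mathrm e^{-C\mathcal E_k}$.

*Point 4.* By (4.2), the ratio $h_k(z)/h_k(2\phi_k)$ is monotone in $n$. It converges by (4.3). Dominated convergence applied to $q_n=\mathbb E(h_k(W_k);\,W_i>a_i,\ 1\le i\le k)$ shows that $q_n/h_k(2\phi_k)$ converges. Its limit is positive by Point 3. ∎

The next proposition replaces the usual estimate on the time needed to move away from the boundary.

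**Proposition 4.2 (A time of small drift).** *There is $C_1$ with the following property. Suppose that $2t\le n$, $C_1\sqrt{\mathcal E_t/t}\le\lambda\le1$, $0\le D\le1/\lambda$ and $z\ge-\lambda t/16$. Then*
$$
\mathbb Q_{t,z}\big(\beta_k(W_k-D)>\lambda\text{ for all }k\in[t,2t]\big)\le C\mathrm e^{-c\lambda^2t}.
$$

*Proof.* By (4.1) and log-concavity, for all real $u$ and $z'$,
$$
\mathbb E_{\mathbb Q_{k,z'}}\mathrm e^{u(W_{k+1}-z')}=\mathrm e^{u^2/2}\,\frac{h_k(z'+u)}{h_k(z')}\le \mathrm e^{u^2/2+u\beta_k(z')}. \tag{4.4}
$$
For $u\ge0$ we also have $h_k(z'+u)\ge\mathbb E\big(h_{k+1}(z'+u+W_1);\,z'+W_1>a_{k+1}\big)$, with equality at $u=0$. Differentiating at $0$ and using Fatou's lemma shows that $\beta_k(W_k)$ is a supermartingale under $\mathbb Q$.

Let $\ell=\lceil\lambda^{-2}\rceil$. We claim that if $k+\ell\le n$ and $\beta_k(z')\le\lambda/2$, then
$$
\mathbb Q_{k,z'}\big(\beta_{k+\ell}(W_{k+\ell}-D)\le\lambda\big)\ge \mathrm e^{-5}/3 . \tag{4.5}
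$$
By the supermartingale property, $\beta_{k+\ell}(W_{k+\ell})\le\lambda$ with probability at least $\frac12$. A change of measure and monotonicity give
$$
\mathbb E_{\mathbb Q_{k,z'}}\mathrm e^{\lambda(W_{k+\ell}-z')}\le \mathrm e^{\lambda^2\ell/2}\,\frac{h_k(z'+\lambda\ell)}{h_k(z')}\le \mathrm e^{\lambda^2\ell}\le \mathrm e^2 .
$$
So the event $E=\{\beta_{k+\ell}(W_{k+\ell})\le\lambda,\ W_{k+\ell}-z'\le4/\lambda\}$ has probability at least $\frac13$.

Add $D/\ell$ to each of the next $\ell$ increments. This preserves survival, does not decrease $h_{k+\ell}$, and maps $E$ into the event in (4.5). On $E$, it multiplies the Gaussian density by
$$
\exp\big(-D(W_{k+\ell}-z')/\ell-D^2/(2\ell)\big)\ge \mathrm e^{-5}.
$$
This proves (4.5).

Now consider the event in the statement. For large $C_1$, Point 2 of Proposition 4.1 and (1.1) give $W_{2t}\le2\phi_{2t}+D\le\lambda t/16$ on this event. Hence $W_{2t}-W_t\le\lambda t/8$. There are two cases.

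Suppose that $\beta_k(W_k)>\lambda/2$ for at least half of the $k\in[t,2t)$. Then
$$
W_{2t}-W_t-\sum_{t\le k<2t}\beta_k(W_k)\le-\lambda t/8 .
$$
By (4.4), this has probability at most $\mathrm e^{-\lambda^2t/128}$.

Otherwise, consider the successive stopping times, at least $\ell$ apart, at which $\beta_k(W_k)\le\lambda/2$. At least $t/(2\ell)-1$ of them lie in $[t,2t-\ell]$, and the event in (4.5) fails after each one. By the strong Markov property, this has probability at most $C\mathrm e^{-ct/\ell}$. ∎

## 5. Proof of the comparison on one block

Assume H1–H5 and B, and fix $x$. Constants may now depend on $x$ and $Y$. Define
$$
\tau_y=\inf\{k\ge1:\ y+Y_k\le a_k\},\qquad M_k=H_k(y+Y_k)\mathbf 1_{\{\tau_y>k\}}.
$$
Then $\mathbb E_xM_n=\mathbb P_x(\tau_y>n)/q_n$. We show that $M$ is almost a martingale along suitable stopping times.

Let $K$ be a new large constant. Consider $t,t',y$ such that
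$$
2t\le t'\le n,\qquad\mathcal E_{t'}\le6\mathcal E_t,\qquad|y|\le5\sqrt{t\mathcal E_t}. \tag{5.1}
$$
Put
$$
\mathcal E=\mathcal E_t,\qquad D=C_2K\mathcal E,\qquad\lambda=K\sqrt{\mathcal E/t},
$$
where $C_2$ is a large constant independent of $K$. Then $\lambda D=C_2K^2\epsilon(t)\to0$ by (1.2), and $t'\le \mathrm e^{6\mathcal E}$ by (1.1). We take $t$ large depending on $K$.

Let $\kappa$ be a stopping time with values in $[t,t']$. Define a process $Y^\kappa$ which equals $y+Y$ up to time $\kappa$ and then has standard Gaussian increments, independent of $\mathscr F_\kappa$. Choose these increments by applying Proposition 3.1 at $X_\kappa$ with $T=\lceil(K+6)\mathcal E\rceil$. By (2.2), $\mathbb E_x\tilde N(X_\kappa)\le Ct'$. Together with H5, this shows that
$$
|Y_k-S_k|\le D/8\quad\text{and}\quad|Y^\kappa_k-y-Y_k|\le D/2\qquad(t\le k\le t') \tag{5.2}
$$
outside an event of probability $C\mathrm e^{-K\mathcal E}$.

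For $|s|\le2D$, define the weight
$$
w_\kappa(s)=H_{t'}(Y^\kappa_{t'}+s)\,\mathbf 1\{\tau_y>\kappa,\ \ Y^\kappa_k+s>a_k\text{ for }\kappa<k\le t'\}.
$$
It satisfies
$$
\mathbb E_x(w_\kappa(s)\mid\mathscr F_\kappa)=H_\kappa(y+Y_\kappa+s)\mathbf 1_{\{\tau_y>\kappa\}},\qquad\mathbb E_xw_\kappa(s)^2\le \mathrm e^{C\mathcal E}, \tag{5.3}
$$
with $C$ independent of $K$. The identity is the Markov property of the Gaussian walk. For the bound, (2.1) and H5 give $\mathbb E_x\mathrm e^{uY_k}\le C\mathrm e^{2u^2k}$ for small $u>0$. Summing over the values of $\kappa$, we get
$$
\mathbb E_x\mathrm e^{uY^\kappa_{t'}}\le Ct'\mathrm e^{uy+2u^2t'} .
$$
Take $u=C\gamma_{t'}$, and use Point 3 of Proposition 4.1, (1.1) and $\gamma_{t'}D\le1$.

By the Cauchy–Schwarz inequality, an event of probability $C\mathrm e^{-K\mathcal E}$ contributes at most $\mathrm e^{(C-K/2)\mathcal E}$ to the mean of any such weight. We call a contribution of this size *negligible*.

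Let $\kappa(t)$ be the first $k\in[t,2t]$ with $Y_k>-\infty$ and $\beta_k(y+Y_k-D)\le\lambda$. Let $\mathcal N$ be the event that there is none, and put $\kappa(t)=2t$ on $\mathcal N$.

**Proposition 5.1 (Comparison).** *Let $K$, and then $t$, be large, and assume (5.1). Put $\kappa=\kappa(t)$. For every stopping time $\kappa'$ with $\kappa\le\kappa'\le t'$,*
$$
\mathbb E_x|w_{\kappa'}(0)-w_\kappa(0)|\le C_K\,\epsilon(t)\,\mathbb E_xM_\kappa+\mathrm e^{-K\mathcal E_t/3}.
$$

*Proof.* The processes $Y^\kappa$ and $Y^{\kappa'}$ agree up to time $\kappa$. When (5.2) holds for both, they differ by at most $D$ afterwards. In that case $w_{\kappa'}(0)$ and $w_\kappa(0)$ both lie between $w_\kappa(-D)$ and $w_\kappa(D)$. Up to a negligible term, it therefore suffices to bound
$$
\mathbb E_x\big(H_\kappa(y+Y_\kappa+D)-H_\kappa(y+Y_\kappa-D);\ \tau_y>\kappa\big).
$$
Outside $\mathcal N$, log-concavity bounds the integrand by $(\mathrm e^{2\lambda D}-1)M_\kappa\le C_K\epsilon(t)M_\kappa$.

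The contribution of $\mathcal N$ is at most
$$
\mathbb E_x\big(H_{2t}(y+Y_{2t}+D);\ \tau_y>2t,\ \mathcal N\big). \tag{5.4}
$$
Use the construction above with the constant stopping time $t$, and put $Z_k=Y^t_k+2D$. When (5.2) holds,
$$
y+Y_k+D\le Z_k\le y+Y_k+3D\qquad(t\le k\le2t).
$$
On the event in (5.4), the Gaussian walk $Z$ thus stays above the barrier, and $\beta_k(Z_k-4D)>\lambda$ throughout $[t,2t]$. Also $H_{2t}(y+Y_{2t}+D)\le H_{2t}(Z_{2t})$. By (2.1) and H5, the event $Z_t<-\lambda t/16$ has probability at most $C\mathrm e^{-K\mathcal E}$.

Condition on $\mathscr F_t$ and apply Proposition 4.2 with $4D$ in place of $D$. Up to a negligible term, (5.4) is at most
$$
C\mathrm e^{-cK^2\mathcal E}\,\mathbb E_x\big(H_t(Z_t);\ \tau_y>t\big)\le \mathrm e^{(C-cK^2)\mathcal E}.
$$
The result follows for large $K$. ∎

## 6. Statement of the results

For general $\sigma$, write $q_n=\mathbb P(\sigma W_k>a_k,\ 1\le k\le n)$.

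**Theorem 6.1 (Survival probability).** *Assume H1–H5 and B.*

1. *For every $y\in\mathbb R$, the limit*
$$
V(x,y)=\lim_{n\to\infty}\frac{\mathbb P_x(\tau_y>n)}{q_n}
$$
*exists and is finite.*
2. *If $\mathbb P_x(Y_k>-\infty\text{ for all }k)>0$, then $V(x,y)>0$ for all large $y$.*
3. *If $V(x,y)>0$, then $\mathbb P_x(\,\cdot\mid\tau_y>n)$ converges in total variation on every $\mathscr F_k$.*

*Proof.* Fix a large $K$. Choose $t_0$ large, with $|y|\le5\sqrt{t_0\mathcal E_{t_0}}$, and let $t_{j+1}$ be the first $t$ with $\mathcal E_t\ge2\mathcal E_{t_j}$. Then $t_{j+1}\ge2t_j$ and $\mathcal E_{2t_{j+1}}\le6\mathcal E_{t_j}$.

Let $J$ be the largest index with $2t_J\le n$. Put $\kappa_j=\kappa(t_j)$ for $j\le J$, $\kappa_{J+1}=n$, and $m_j=\mathbb E_xM_{\kappa_j}$. Apply Proposition 5.1 with $t=t_j$, $t'=\min(2t_{j+1},n)$ and $\kappa'=\kappa_{j+1}$. By (5.3),
$$
|m_{j+1}-m_j|\le C_K\epsilon(t_j)m_j+\mathrm e^{-K\mathcal E_{t_j}/3}. \tag{6.1}
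$$
Taking $\kappa'=2t_j$ gives the same bound for $|\mathbb E_xM_{2t_j}-m_j|$.

*Points 1 and 3.* By (5.3), $m_0$ is bounded in $n$. So (6.1) and (1.2) bound all the $m_j$, uniformly in $j$ and $n$. Proposition 5.1 is an $L^1$ estimate, so it may be restricted to any event $E\in\mathscr F_{t_j}$. Summing over the blocks gives
$$
\big|\mathbb E_x(M_n;E)-\mathbb E_x(M_{2t_j};E)\big|\le C\sum_{i\ge j}\big(\epsilon(t_i)+\mathrm e^{-\mathcal E_{t_i}}\big).
$$
The right side tends to $0$ as $j\to\infty$, uniformly in $n\ge2t_j$ and $E$. For fixed $j$, the variable $M_{2t_j}$ converges in $L^1$ as $n\to\infty$, by Points 3 and 4 of Proposition 4.1. Hence, for each $k$, the ratio $\mathbb P_x(E,\tau_y>n)/q_n$ converges uniformly in $E\in\mathscr F_k$.

*Point 2.* Write $t=t_0$ and take $y=5\sqrt{t\mathcal E_t}$. For large $t$, (6.1) and (1.2) give
$$
m_{J+1}\ge\tfrac14\mathbb E_xM_{2t}-3\mathrm e^{-K\mathcal E_t/3}.
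$$
By Proposition 3.1, $\max_{k\le2t}|S_k|/\sqrt{t\mathcal E_t}\to0$ in probability. By H5, almost surely $|Y_k-S_k|\le C\log k$ for all large $k$. So the probability of the event $\min_{k\le2t}Y_k>-\sqrt{t\mathcal E_t}$ tends to $\mathbb P_x(Y_k>-\infty\text{ for all }k)>0$.

On this event, $y+Y_k>2\phi_{2t}$ for all $k\le2t$. Point 3 of Proposition 4.1 therefore gives $\mathbb E_xM_{2t}\ge c\,\mathrm e^{-C\mathcal E_t}$, with $C$ independent of $K$. Choose $K>3C$, and then $t$ large. We obtain $V(x,y)>0$, and $V(x,\cdot)$ is non-decreasing. ∎

Point 3 defines the law of $Y$ *conditioned to stay above the barrier forever*. Proposition 4.1 gives the corresponding law for the Gaussian walk.

**Theorem 6.2 (Coupling of the conditioned walks).** *Assume H1–H5, B and $V(x,y)>0$. There is a constant $C$ with the following properties.*

1. *For every $n$, one can couple $Y$ conditioned on $\{\tau_y>n\}$ with $W$ conditioned on $\{\sigma W_k>a_k,\ 1\le k\le n\}$ so that*
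$$
|Y_k-\sigma W_k|\le C\mathcal E_k+\Xi_n\qquad(1\le k\le n),
$$
*where the sequence $(\Xi_n)$ is tight.*
2. *The two processes conditioned forever can be coupled so that $\sup_k\big(|Y_k-\sigma W_k|-C\mathcal E_k\big)<\infty$ almost surely.*

*Proof. Point 1.* Keep the notation of the previous proof. There is $j_0$ such that $m_j\ge V(x,y)/2$ for all large $n$ and $j_0\le j\le J+1$. Let $\mu_j$ be the law of $Y^{\kappa_j}$, continued with Gaussian steps up to time $n$ and conditioned to stay above the barrier. Thus $\mu_{J+1}$ is the conditioned law of $y+Y$.

Fix $j_0\le j\le J$ and put $t'=\min(2t_{j+1},n)$. Up to time $t'$, the laws $\mu_j$ and $\mu_{j+1}$ are those of $Y^{\kappa_j}$ and $Y^{\kappa_{j+1}}$ under the densities $w_{\kappa_j}(0)/m_j$ and $w_{\kappa_{j+1}}(0)/m_{j+1}$. After $t'$, both evolve according to $\mathbb Q$.

Couple these two weighted measures maximally. After $t'$, continue the paths by Point 1 of Proposition 4.1. By Proposition 5.1, (5.2) and (5.3), there is an event $F_j$ with
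$$
\mathbb P(F_j)\le C\big(\epsilon(t_j)+\mathrm e^{-\mathcal E_{t_j}}\big)
$$
outside which the paths agree up to $t_j$ and differ by at most $C_2K\mathcal E_{t_j}$ up to $n$.

Even on $F_j$, the maximal distance $\Delta_j$ between the paths is attained by time $t'$. For fixed $j$ it is tight in $n$, because the weights are bounded in $L^2$ by (5.3).

Couple $\mu_{j_0}$ with $\mathbb Q_{0,0}$ independently up to time $2t_{j_0}$, and by Proposition 4.1 afterwards. Their maximal distance $\Delta$ is tight for the same reason. Gluing all these couplings gives
$$
|Y_k-W_k|\le C_2K\sum_{j:\,t_j<k}\mathcal E_{t_j}+\Xi_n,\qquad\Xi_n=|y|+\Delta+\sum_{j=j_0}^J\Delta_j\mathbf 1_{F_j}.
$$
The first sum is at most $2\mathcal E_k$. The bounds on $\mathbb P(F_j)$ are summable and independent of $n$, so $(\Xi_n)$ is tight.

*Point 2.* Extend both paths by constants after time $n$. Their laws converge in the product topology, so the couplings have a subsequential limit. For each $s$, the event $\{|Y_k-W_k|\le C\mathcal E_k+s\text{ for all }k\}$ is closed. The portmanteau theorem and the tightness of $(\Xi_n)$ conclude the proof. ∎

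The theorem asserts tightness of $\Xi_n$ only. We do not prove an exponential tail bound for it.

**Corollary 6.3 (Products of matrices).** *Assume P1–P4, and let $Y$ be any of the four processes in Proposition 2.1.*

1. *Theorems 6.1 and 6.2 hold for every barrier satisfying B. In particular, for $a\equiv0$, we have $\sqrt{\pi n}\,\mathbb P_x(\tau_y>n)\to V(x,y)$.*
2. *Let $a\equiv0$ and $V(x,y)>0$. Conditioned on $\{\tau_y>n\}$, the process $Y$ can be coupled with a Brownian meander $\mathsf B^+$ of length $n$ so that*
$$
\mathbb P\Big(\max_{k\le n}|Y_k-\sigma\mathsf B^+_k|>C\log n\Big)\longrightarrow0 .
$$
*Conditioned forever, it can be coupled with a three-dimensional Bessel process $\mathsf R$ so that $Y_k-\sigma\mathsf R_k=O(\log k)$ almost surely.*

*Proof. Point 1.* Use Proposition 2.1. For $a\equiv0$, Sparre Andersen's formula gives $q_n=4^{-n}\binom{2n}n\sim(\pi n)^{-1/2}$.

*Point 2.* Take $\gamma_k=k^{-1/2}$. By Theorem 6.2 and gluing, it suffices to compare the conditioned Gaussian walk with the continuous processes.

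The increment paths of a Brownian motion $\mathsf B$ on successive unit intervals form an i.i.d. chain. It satisfies H1–H5 with $\mathscr B$ the space of constants, $S_k=\mathsf B_k$ and $Y_k=\min_{[k-1,k]}\mathsf B$. For $y=1$, survival means that $1+\mathsf B>0$ on $[0,n]$. This has probability of order $n^{-1/2}$, so Theorem 6.2 applies to this chain.

The conditioned Brownian law has density at most $C(\sqrt k+|\mathsf B_k|)$ on $\mathscr F_k$, uniformly in $n$. Gaussian tails then show that $\sup_k(|\mathsf B_k-\min_{[k-1,k]}\mathsf B|-\log k)$ is tight under these laws.

Finally, the meander and the Bessel process are the conditioned diffusions started from $0$ instead of $1$. Their drift is non-increasing in space, so with a common noise this change costs at most $1$. ∎

**Proposition 6.4 (Sharpness).**

1. *Let $0<u_j\le1$. Consider barriers with $a_{k_j}=u_jk_j^{2/3}$, where $k_{j+1}\ge2k_j$, and $a_k=-\infty$ at all other times. If $\sum u_j^3<\infty$, they satisfy B. If $\sum u_j^3=\infty$, the $k_j$ can be chosen so that $\mathbb P(\tau_0>n)/q_n\to\infty$ for the walk with i.i.d. centred standard exponential steps.*
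2. *Suppose that $Y=S$ has bounded increments. There is $c>0$ such that, for any couplings of the conditioned laws in Point 1 of Theorem 6.2, $\max_{k\le n}|Y_k-\sigma W_k|\ge c\log n$ with probability tending to $1$.*

*Proof. Point 1.* In the convergent case, take $\gamma_k=\max\big(k^{-1/2},\ \sup_{j:\,k_j\ge k}u_jk_j^{-1/3}\big)$.

For the divergent case, note that the exponential walk satisfies H1–H4 and has third cumulant $2$. Cramér's moderate deviation theorem gives, for fixed $u>0$, $s$ and $l$,
$$
\frac{\mathbb P(S_k>uk^{2/3})}{\mathbb P(W_k>uk^{2/3})}\to \mathrm e^{u^3/3},\qquad\frac{\mathbb P(s+S_{k-l}>uk^{2/3})}{\mathbb P(S_k>uk^{2/3})}\to1 .
$$
By Scheffé's lemma, $\mathbb P(E\mid S_k>uk^{2/3})\to\mathbb P(E)$ for every $E\in\mathscr F_l$. The same holds for $W$. So each $k_j$ can be chosen so large that the $j$-th constraint multiplies the ratio by at least $\mathrm e^{u_j^3/4}$.

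*Point 2.* Let $b$ bound the increments of $S$. By (4.1), each conditioned Gaussian increment stochastically dominates a free one. It therefore exceeds $b+1$ with conditional probability bounded below. For small $c$, with probability tending to $1$, there is a run of $\lceil2c\log n\rceil$ such increments before time $n$. The distance between the walks is at least $c\log n$ at one end of this run. ∎
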